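# How much evidence of a bias injection attack can an observer retain? A sharp long-horizon law for generic plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies observer-based detection of bias injection attacks (BIAs) on $m$ of the $p$ sensors of a linear Gaussian plant with $n$ states. We compare the Kullback–Leibler divergence (KLD) of one residual sample, taken $k$ steps after onset, with the KLD of the whole record. The ratio is minimized over attack vectors and maximized over observer gains. For observable plants with linearly independent outputs, a nondegenerate stabilizing Kalman filter and no integrator vulnerability, it converges to a limit $\eta$ as $k\to\infty$. If the observability indices differ by at most one, which is the generic case, then

$$
1-\eta=\frac{1+o(1)}{\pi^2\varrho}\quad\text{as}\quad \varrho=\frac{n(p-m)}{pm}\to\infty,
$$

uniformly in the dynamics and the noise. Thus only the secure sensors' share of the state dimension counts. Without a secure sensor, $\eta\le0.952$ for every plant order and all indices. The main tool is an asymptotically sharp bound for approximating a moving average by systems with few zeros and arbitrarily many poles.

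## 1. Introduction

A common monitor for a cyber-physical system consists of an observer and a threshold on its current residual. It stores no past measurements, so any accumulated evidence of an attack must be held in the observer state. This matters for bias injection attacks (BIAs), which add constant offsets to some sensors. A small offset is hard to see in one measurement, although it may be evident in a long record.

Dong and Teixeira [1] choose the observer gain to maximize the Kullback–Leibler divergence (KLD) of the residual $k$ steps after onset, under the least detectable BIA of prescribed impact. They treat $k=0,1,\infty$ and set aside the intermediate instants. We ask what this architecture costs: *what fraction of the evidence available at time $k$ can the best observer place in one residual sample?*

### 1.1. Related work

KLD-based observer design against BIAs was developed in [2] and extended to partially compromised sensors in [1]. The latter proves that the Kalman filter is optimal at onset and gives sufficient design conditions for $k=1,\infty$. Zhou and Zhu [3] show that low-pass post-filters can outperform the Kalman residual, at the price of slower detection. Likelihood-ratio detectors with finite memory are analyzed in [4]. Our benchmark is the information used by the likelihood-ratio test on Kalman innovations [5].

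Exponentially weighted moving averages (EWMAs) are compared with likelihood-based procedures in [6]. The EWMA efficiency $0.8145$, which reappears in our simplest design, is classical. Higher-order chart filters are optimized numerically in [7].

Our problem reduces to $\mathcal H_2$ approximation of a delay system. For a prescribed number of poles, convergence rates go back to Glover, Lam and Partington [8], and general lower bounds appear in [9]. François, Orvieto and Bach [10] approximate a delay using equally spaced, equally damped poles, and we use the same pattern. Counting poles does not give the right answer for observers, where the binding constraint is the number of zeros.

### 1.2. Main contributions

Let $\eta$ be the long-horizon fraction of the evidence retained in the worst attack direction. Under Assumption 2.1, we obtain the following results.

- **Sharp efficiency law.** For generic observability indices, $1-\eta\sim1/(\pi^2\varrho)$ as $\varrho=n(p-m)/(pm)\to\infty$. Moreover, $1-\eta$ is within absolute constant factors of $1/(1+\varrho)$ for all $\varrho$ (Theorem 3.8).
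- **A barrier without secure sensors.** If every sensor can be attacked, then $\eta\le0.952$, however many states the observer has (Theorem 3.8).
- **Approximation with few zeros.** An $m\times m$ stable system with at most $N$ zeros approximates the moving average with squared error at least $(1-o(1))m/(\pi^2N)$ as $N/m\to\infty$, whatever its order (Theorem 3.7).
- **Gain design and deadlines.** We construct gains that attain the law and derive the resulting detection deadline at small false alarm rates (Theorem 3.4 and Corollary 4.1).

Section 2 states the problem, and Section 3 contains the main results. Section 4 treats gain design and residual evaluation, Section 5 gives examples, and Section 6 concludes. Two technical proofs are in Appendix A.

**Notation.** We write $\sigma_{\min}(X,Y)=\inf\{v^\top Xv:v^\top Yv=1\}$. The backward shift is $\zeta$. Elements of $\mathcal H_2$, on the unit disc or the right half-plane, are identified with their real impulse responses. Their Gram matrix is $\langle X,Y\rangle=\sum_jX_jY_j^\top$ or $\int_0^\infty X(t)Y(t)^\top dt$, and

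$$
\|X\|_*^2=\lambda_{\max}\langle X,X\rangle=\max_{|v|=1}\|v^\top X\|_2^2 .
$$

A rational element of the half-plane space is stable and strictly proper, hence bounded by $c/|1+s|$ on $\operatorname{Re}s\ge0$.

## 2. Model Description and Problem Statement

### 2.1. System model

As in [1], consider the plant and observer

$$
\begin{aligned}
x(k+1)&=Ax(k)+Bu(k)+B_\omega\omega(k), & y(k)&=Cx(k)+D_\omega\omega(k)+y_a(k),\\
\hat x(k+1)&=A\hat x(k)+Bu(k)+Lr_L(k), & r_L(k)&=y(k)-C\hat x(k).
\end{aligned}
$$

Here $x\in\mathbb R^n$, $y\in\mathbb R^p$, and $\omega$ is standard Gaussian white noise. The attack is $y_a(k)=D_a\bar a$ for $k\ge0$ and zero before. The matrix $D_a$ consists of $m\ge1$ distinct columns of $I_p$, and the other $p-m$ sensors are *secure*. A gain is *stabilizing* if $A-LC$ is Schur. The estimation error is stationary before onset.

### 2.2. BIA characterization

The residual has constant covariance $\Sigma(L)$ and mean $\Phi(k,L)D_a\bar a$, where $\Phi(k,L)=I-C\sum_{j=0}^{k-1}(A-LC)^jL$. Its KLD from the attack-free law is $\bar a^\top\Psi(k,L)\bar a$, with

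$$
\Psi(k,L)=\tfrac12D_a^\top\Phi(k,L)^\top\Sigma(L)^{-1}\Phi(k,L)D_a .
$$

Given an impact matrix $W\succeq0$ with $\Gamma=D_a^\top WD_a\ne0$, the design objective of [1] is $J_k(L)=\sigma_{\min}(\Psi(k,L),\Gamma)$. Let $J_k^*$ be its supremum over stabilizing gains.

**Assumption 2.1.**

1. The pair $(A,C)$ is observable and $\operatorname{rank}C=p$.
2. There is a stabilizing steady-state Kalman gain $L_{\rm kal}$, and $\Sigma_{\rm kal}=\Sigma(L_{\rm kal})\succ0$.
3. The matrix $\Psi_\infty=\Psi(\infty,L_{\rm kal})$ is positive definite.

The third condition excludes integrator vulnerability, in which some bias disappears from the residual. It holds whenever $A$ has no unit eigenvalue, since then $\Phi(\infty,L)=(I+C(I-A)^{-1}L)^{-1}$ [1, Lemma 3.6].

Let $\nu_1\ge\dots\ge\nu_p\ge1$ be the observability indices, which sum to $n$. We call them *balanced* if $\nu_1-\nu_p\le1$. This holds for all $(A,C)$ outside a proper algebraic set.

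### 2.3. Problem statement

The Kalman residuals are independent. The KLD of their whole record up to time $k$ is therefore $\bar a^\top\Psi_{\rm rec}(k)\bar a$, where

$$
\Psi_{\rm rec}(k)=\sum_{j=0}^k\Psi(j,L_{\rm kal})=k\Psi_\infty+O(1).
$$

By Lemma 3.1 below, the record of any stabilizing observer carries the same information. In particular, $\Psi(k,L)\preceq\Psi_{\rm rec}(k)$.

**Problem 2.2 (Efficiency of the detection observer).** Determine the behavior as $k\to\infty$ of

$$
\eta_k=\sup_{L\text{ stabilizing}}\ \min_{\bar a\ne0}\frac{\bar a^\top\Psi(k,L)\bar a}{\bar a^\top\Psi_{\rm rec}(k)\bar a}.
$$

Put $J_k^{\rm rec}=\sigma_{\min}(\Psi_{\rm rec}(k),\Gamma)$. For every $W$,

$$
\eta_kJ_k^{\rm rec}\le J_k^*\le J_k^{\rm rec}, \tag{1}
$$

and the first inequality is an equality when $\Gamma=\Psi_{\rm rec}(k)$. Thus $\eta_k$ is the best guarantee valid for all impact matrices. For $m=1$, it is the exact ratio for each of them.

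## 3. Main results

We begin with two lemmas that turn Problem 2.2 into an approximation problem.

For a list $\beta$ of positive integers, let $A_\beta$ be the direct sum of upper shift matrices of sizes $\beta_i$. Let $C_\beta$ read the first state of each block. By the Brunovský form [11], there are state coordinates, a gain $L_0$ and an invertible $T$ such that $A-L_0C=A_\nu$ and $C=TC_\nu$. Define

$$
Q_L(\zeta)=T^{-1}+\sum_{l\ge1}\zeta^lC_\nu A_\nu^{l-1}(L-L_0). \tag{2}
$$

Consider real $p\times p$ polynomial matrices whose $i$th row has degree at most $\nu_i$. Let $\mathcal Q$ consist of those invertible on $|\zeta|\le1$. Let $\mathcal P$ consist of those whose inverse belongs to the half-plane space $\mathcal H_2$.

**Lemma 3.1 (Polynomial description of observers).** *The map $L\mapsto Q_L$ is a bijection from the stabilizing gains onto $\{Q\in\mathcal Q:Q(0)=T^{-1}\}$. The signal $Q_L(\zeta)r_L$ does not depend on $L$.*

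*Proof.* The nonconstant coefficients of row $i$ of $Q_L$ are the $\nu_i$ rows of the $i$th block of $L-L_0$, so they are free. Sylvester's determinant identity and nilpotency of $A_\nu$ give

$$
\det(TQ_L(\zeta))=\det(I-\zeta(A-LC)).
$$

This proves the first claim.

The difference $z=\hat x_L-\hat x_{L_0}$ of the two state estimates satisfies $z(k+1)=A_\nu z(k)+(L-L_0)r_L(k)$. Also $r_{L_0}=r_L+Cz$. Hence $Q_Lr_L=T^{-1}r_{L_0}$. ∎

The normalized innovation $e=\Sigma_{\rm kal}^{-1/2}r_{L_{\rm kal}}$ has mean $\mu(j)\bar a$ at time $j\ge0$, where $\mu(j)=\Sigma_{\rm kal}^{-1/2}\Phi(j,L_{\rm kal})D_a$. Set

$$
G=Q_{L_{\rm kal}}\Sigma_{\rm kal}^{1/2},\qquad E=(2\Psi_\infty)^{-1/2}\mu(\infty)^\top,\qquad g(s)=\frac{1-e^{-s}}s .
$$

Then $r_L=Q_L^{-1}Ge$, the matrix $G(1)$ is invertible, and $EE^\top=I_m$. The function $g$ is the moving average with impulse response $\mathbf 1_{[0,1]}$.

**Lemma 3.2 (Long-horizon limit).** *Under Assumption 2.1, $\eta=\lim_{k\to\infty}\eta_k$ exists, and*

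$$
1-\eta=\inf_{P\in\mathcal P,\ V\in\mathbb R^{m\times p}}\|gE-VP^{-1}G(1)\|_*^2 . \tag{3}
$$

*Proof.* See Appendix A. ∎

The target $g$ has infinitely many zeros, whereas $P^{-1}$ has no finite transmission zeros. Zeros can arise only by passing to fewer than $p$ channels. This is how the secure sensors enter the problem.

### 3.1. Efficiency attainable with secure sensors

Let $\overline\varepsilon(d)$ be the infimum of $\|g-h\|_2^2$ over scalar rational $h\in\mathcal H_2$ of degree at most $d$.

**Lemma 3.3 (Approximation of the moving average).** *We have $\overline\varepsilon(1)<0.186$, $\overline\varepsilon(2)<0.088$, and $\limsup_{d\to\infty}\pi^2d\,\overline\varepsilon(d)\le1$.*

*Proof.* See Appendix A. ∎

Define the following counts, both of which vanish when $m=p$:

$$
N_-=\sum_{j=m+1}^p\min\{\nu_j,\nu_p+1\},\qquad N_+=\sum_{j=1}^{p-m}\nu_j .
$$

**Theorem 3.4 (Attainable efficiency).** *Under Assumption 2.1, $1-\eta\le\overline\varepsilon(d)$ with $d=1+\lfloor N_-/m\rfloor$.*

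*Proof.* Fix a scalar rational $h\in\mathcal H_2$ of degree at most $d$. By (3), it suffices to approximate $hEG(1)^{-1}$ arbitrarily well by matrices $VP^{-1}$ with $P\in\mathcal P$.

*Step 1: choice of channels.* Write $EG(1)^{-1}=V_0E_0$, with $V_0$ invertible and $E_0$ in reduced row echelon form. Let $\mathcal I$ be the set of its $m$ pivot columns, and let $\mathcal J$ be the complement. Let $S$ select the rows in $\mathcal I$. Then $E_0=ST_0$ for a unit upper triangular $T_0$.

The indices $\nu_i$ are nonincreasing, so left multiplication by $T_0^{-1}$ preserves $\mathcal P$. Since $V_0V(T_0^{-1}P)^{-1}=V_0(VP^{-1})T_0$, it suffices to approximate $hS$.

For $j\in\mathcal J$, put $\beta_j=\min\{\nu_j,\nu_p+1\}$. Their sum $N$ satisfies $N\ge N_-\ge m(d-1)$.

*Step 2: a realization.* Take a stable realization $h=c^\top(sI-F_0)^{-1}b$ of dimension $d$. After an arbitrarily small perturbation, $\gamma=c^\top b\ne0$. In a basis consisting of $b$ and a basis of $\ker c^\top$, the $(1,1)$ entry of the resolvent is $h/\gamma$.

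Take $m$ copies, list their first states first, and append $N-m(d-1)$ decoupled stable states. This gives a Hurwitz matrix

$$
F=\begin{bmatrix}F_{11}&F_{12}\\F_{21}&F_{22}\end{bmatrix},\qquad F_{22}\in\mathbb R^{N\times N},
$$

whose resolvent has leading block $(h/\gamma)I_m$.

Another small perturbation makes the eigenvalues of $F_{22}$ distinct. By pole placement, some $A_\beta-L_\beta C_\beta$ has the same eigenvalues, and is therefore similar to $F_{22}$. After a change of coordinates, we may assume that the two matrices are equal.

*Step 3: elimination.* For $\delta>0$, consider the system with input $w$ and output $r$ given by

$$
\begin{aligned}
sr_{\mathcal I}&=F_{11}r_{\mathcal I}+F_{12}z+w_{\mathcal I},\\
sz&=A_\beta z-L_\beta r_{\mathcal J}+F_{21}r_{\mathcal I}+\delta B_\beta w_{\mathcal J},\qquad r_{\mathcal J}=C_\beta z .
\end{aligned}
$$

Here $B_\beta$ feeds $w_j$ into the last state of block $j$. If $m=p$, the state $z$ is absent. The state matrix is $F$, so the transfer matrix belongs to $\mathcal H_2$.

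In block $j$, we have $z_{j,1}=r_j$, and $z_{j,l+1}-sz_{j,l}$ is a constant linear combination of the entries of $r$. Hence $z_{j,l}$ is a polynomial row of degree at most $l-1$ applied to $r$.

The last equation of block $j$ then expresses $w_j$ in terms of $r$, with degree at most $\beta_j\le\nu_j$. The first equation expresses $w_{\mathcal I}$ with degree at most $\nu_p$, because $\beta_j-1\le\nu_p$ and $\nu_p\ge1$. Thus $w=P(s)r$ with $P\in\mathcal P$.

As $\delta$ and the perturbations tend to zero, in that order, $\gamma SP^{-1}\to hS$ in $\mathcal H_2$. ∎

### 3.2. The cost of having few zeros

In this subsection, $H\in\mathcal H_2$ is any real rational $m\times m$ matrix, and $\ell=\|gI-H\|_*^2$. Let $\chi$ be its pole polynomial, that is, the characteristic polynomial of a minimal realization. We say that $H$ has *at most $N$ zeros* if the polynomial $\psi=\chi\det H$ has degree at most $N$.

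For $R>0$, define

$$
\Omega(R)=\frac{R\chi'(R)}{\chi(R)}=\sum_{\chi(\lambda)=0}\operatorname{Re}\frac R{R-\lambda}.
$$

This counts the poles, discounting those much larger than $R$. We show that a small error forces $\Omega$ to be large, and then that $\Omega$ cannot much exceed the number of zeros. Put

$$
\theta_j=(j-\tfrac12)\pi,\qquad a_j=\frac{R^2}{R^2+\theta_j^2},\qquad \Theta_M=\sum_{j>M}\theta_j^{-2}\ge\frac1{\pi^2(M+\frac12)} .
$$

**Lemma 3.5 (Lower bound on the pole count).** *For every $R>0$ and integer $M\ge1$,*

$$
\frac{\Omega(R)}m+\frac14\ge\sum_{j\le M}a_j+a_{M+1}\theta_{M+1}^2(\Theta_M-\ell). \tag{4}
$$

*Proof.* Write the impulse response minimally as $C_He^{Ft}B_H$. Let $\mathcal K\subset L^2(0,\infty;\mathbb R^m)$ be the space of functions $B_H^\top e^{F^\top t}c$, and let $\Pi$ be the orthogonal projection onto it. This space contains the transposed rows of the impulse response and is invariant under left shifts.

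Let $v_1,\dots,v_m$ be the standard basis of $\mathbb R^m$. Each $\mathbf 1_{[0,1]}v_i$ is within distance $\sqrt\ell$ of $\mathcal K$. Left shifts are contractions, so the same holds for $\mathbf 1_{[0,t]}v_i$ whenever $0\le t\le1$.

We use the Karhunen–Loève basis of Brownian motion. Let $\varphi_j(t)=\sqrt2\cos(\theta_jt)$ on $[0,1]$, extended by zero. Then

$$
\mathbf 1_{[0,t]}=\sum_j\theta_j^{-1}\sqrt2\sin(\theta_jt)\,\varphi_j,
$$

and the functions $\sqrt2\sin(\theta_jt)$ are also orthonormal on $[0,1]$. Put $x_j=m^{-1}\sum_i\|\Pi(\varphi_jv_i)\|^2\in[0,1]$. Averaging the squared distances over $i$ and $t$ gives

$$
\sum_j(1-x_j)\theta_j^{-2}\le\ell. \tag{5}
$$

Next, the operator $(\mathcal Tf)(t)=R\int_0^\infty e^{-Rt'}f(t+t')\,dt'$ preserves $\mathcal K$ and acts there as $R(RI-F^\top)^{-1}$. Hence $\operatorname{tr}(\Pi\mathcal T)=\Omega(R)$. The symmetric part of $\mathcal T$ has kernel $\frac R2e^{-R|t-t'|}$.

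Add the positive rank-one kernel $\frac R2e^{-R(t+t')}$, which has trace $1/4$ in each channel. The sum is the Green operator $\mathcal G$ of $1-R^{-2}d^2/dt^2$ on the half-line, with a Neumann condition at zero. For scalar $f$, its variational characterization gives

$$
\langle f,\mathcal Gf\rangle=\max_{w\in H^1(0,\infty)}\left(2\langle f,w\rangle-\|w\|^2-R^{-2}\|w'\|^2\right)\ge\sum_ja_j\langle f,\varphi_j\rangle^2 .
$$

The inequality follows by restricting $w$ to the span of the $\varphi_j$. These belong to the Sobolev space $H^1$ because $\varphi_j(1)=0$. Summing over the channels and an orthonormal basis of $\mathcal K$, we obtain

$$
\Omega(R)+m/4\ge\operatorname{tr}(\Pi\mathcal G)\ge m\sum_ja_jx_j. \tag{6}
$$

Finally, $a_j\theta_j^2$ increases with $j$. Therefore

$$
\begin{aligned}
\sum_ja_jx_j-\sum_{j\le M}a_j
&\ge a_{M+1}\theta_{M+1}^2\Big(\sum_{j>M}\frac{x_j}{\theta_j^2}-\sum_{j\le M}\frac{1-x_j}{\theta_j^2}\Big)\\
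&\ge a_{M+1}\theta_{M+1}^2(\Theta_M-\ell),
\end{aligned}
$$

where the last step uses (5). Together with (6), this proves (4). ∎

**Lemma 3.6 (Upper bound on the pole count).** *Suppose that $H$ has at most $N$ zeros and $\ell\le1/R_0$, where $R_0\ge16$. Then $\psi\not\equiv0$, and for all $R\ge R_0$,*

$$
\Omega(R)\le N+2m\frac R{R_0}\log(4R_0). \tag{7}
$$

*Proof.* By Cauchy–Schwarz, the operator norm of $g(R_0)I-H(R_0)$ is at most $\sqrt{\ell/(2R_0)}\le1/(\sqrt2R_0)$. Hence every singular value of $H(R_0)$ is at least $1/(4R_0)$. In particular, $\psi\not\equiv0$.

Form $\tilde\psi$ by reflecting the right half-plane roots of $\psi$ in the imaginary axis. Then $|\tilde\psi|\ge|\psi|$ in the right half-plane, with equality on the axis. The function

$$
U(s)=m^{-1}\log|\tilde\psi(s)/\chi(s)|
$$

is harmonic on $\operatorname{Re}s>0$ and satisfies $U(R_0)\ge-\log(4R_0)$. It is the Poisson integral of its boundary values, since this holds for each term $\log|s-\lambda|$ with $\operatorname{Re}\lambda\le0$.

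On the axis, the arithmetic–geometric mean inequality gives $e^{2U}=|\det H|^{2/m}\le\|H\|_F^2/m$, where $\|\cdot\|_F$ is the Frobenius norm. Since $\|H\|_*\le2$, it follows that $\int e^{2U(\mathrm i\alpha)}d\alpha\le8\pi$. The Poisson kernel is at most $1/(\pi\operatorname{Re}s)$, so Jensen's inequality yields

$$
e^{2U(s)}\le8/\operatorname{Re}s .
$$

Thus $-U$ is positive and harmonic on $\operatorname{Re}s>8$. Harnack's inequality gives $|U'(x)|\le-U(x)/(x-8)$ for real $x>8$. It also follows that $-U(x)/(x-8)$ is nonincreasing. Therefore

$$
|U'(R)|\le\frac{-U(R_0)}{R_0-8}\le\frac{2\log(4R_0)}{R_0}.
$$

Now $\Omega(R)=R\tilde\psi'(R)/\tilde\psi(R)-mRU'(R)$. Each root of $\tilde\psi$ contributes at most one to the first term, which proves (7). ∎

For $x\ge0$, let $M(x)$ be the least integer $M\ge2$ satisfying $M-M^{1/3}(1+2\log(50M))>x$. Define

$$
\underline\varepsilon(x)=\frac1{\pi^2(M(x)+\frac12)} .
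$$

This function is positive and nonincreasing. As $x\to\infty$, we have $M(x)=x+O(x^{1/3}\log x)$, so $\underline\varepsilon(x)\sim1/(\pi^2x)$.

**Theorem 3.7 (Approximation with few zeros).** *Let $H\in\mathcal H_2$ be a real rational $m\times m$ matrix of any order, with at most $N$ zeros. Then*

$$
\|gI-H\|_*^2>\underline\varepsilon(N/m).
$$

*If $N=0$, then also $\|gI-H\|_*^2>0.048$.*

*Proof.* Put $M=M(N/m)$ and $R_0=\pi^2(M+\frac12)$, so that $16\le R_0\le50M/4$. Suppose that $\ell\le1/R_0$. Then $\ell\le\Theta_M$.

With $R=M^{1/3}R_0$, we have $\sum_{j\le M}(1-a_j)\le\pi^2M^3/R^2\le M^{1/3}/\pi^2$. Combining (4) and (7) gives

$$
\frac Nm\ge M-\frac{M^{1/3}}{\pi^2}-\frac14-2M^{1/3}\log(4R_0)\ge M-M^{1/3}(1+2\log(50M)).
$$

This contradicts the choice of $M$ and proves the first claim.

Now let $N=0$ and suppose that $\ell\le0.048$. Lemma 3.6 with $R_0=20$ shows that $\psi$ is a nonzero constant. Take $R=10$. Then $H(R)$ is invertible and

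$$
\Omega(R)=\operatorname{tr}\big(-RH'(R)H(R)^{-1}\big).
$$

Let $\lambda$ be an eigenvalue of this matrix, with unit left eigenvector $v^*$, so that $v^*(\lambda H(R)+RH'(R))=0$. Equivalently, the impulse response of $v^*H$ integrates to zero against $q(t)=(\lambda-Rt)e^{-Rt}$. Cauchy–Schwarz gives $|\int_0^1q|^2\le\ell\|q\|_2^2$, that is,

$$
\big|(\lambda-1)(1-e^{-R})+Re^{-R}\big|^2\le R\ell\Big(\frac{|\lambda|^2-\operatorname{Re}\lambda}2+\frac14\Big).
$$

Write $\lambda=1+\alpha+\mathrm i\alpha'$. If $\alpha\ge0$, this implies

$$
0.9999(\alpha^2+\alpha'^2)\le0.24(\alpha^2+\alpha'^2+\alpha)+0.12 .
$$

Hence $0.7599\alpha^2\le0.24\alpha+0.12$, which forces $\alpha<0.59$. Every eigenvalue therefore has real part below $1.59$, and the left side of (4) is below $1.84$.

On the other hand, $a_1>0.975$, $a_2>0.818$, $a_3\theta_3^2>38$, and $\Theta_2=\frac12-\frac{40}{9\pi^2}>0.0496$. For $M=2$, the right side of (4) exceeds

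$$
0.975+0.818+38\cdot0.0016>1.85,
$$

a contradiction. ∎

### 3.3. The efficiency law

**Theorem 3.8 (Efficiency of the optimal detection observer).** *Let Assumption 2.1 hold.*

1. *For arbitrary observability indices,*
$$
\underline\varepsilon(N_+/m)\le1-\eta\le\overline\varepsilon\big(1+\lfloor N_-/m\rfloor\big).
$$
2. *If $m=p$, then $0.814<\eta\le0.952$.*
3. *Suppose that the indices are balanced, and put $\varrho=n(p-m)/(pm)$. There are absolute constants $c_1,c_2>0$ such that*
$$
\frac{c_1}{1+\varrho}\le1-\eta\le\frac{c_2}{1+\varrho}.
$$
*Moreover, uniformly over all such plants and attacked sensor sets,*
$$
1-\eta=\frac{1+o(1)}{\pi^2\varrho}\qquad\text{as }\varrho\to\infty. \tag{8}
$$

*Proof.* Fix $P$ and $V$ in (3). Put $B_E=G(1)E^\top$ and $H=VP^{-1}B_E$. Since $EE^\top=I$,

$$
\|gI-H\|_*\le\|gE-VP^{-1}G(1)\|_* .
$$

The Schur complement formula gives

$$
\det P\,\det H=\det\begin{bmatrix}P&B_E\\-V&0\end{bmatrix}.
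$$

Each nonzero term in the expansion of the right side contains exactly $p-m$ entries of $P$, taken from distinct rows. Its degree is therefore at most $N_+$.

The same formula, applied to selected rows of $V$ and columns of $B_E$, shows that $\det P$ times any minor of $H$ is a polynomial. The pole polynomial is the least common denominator of all minors [11], so $\chi$ divides $\det P$. Thus $H$ has at most $N_+$ zeros. Statements 1 and 2 now follow from Theorem 3.7, Theorem 3.4 and Lemma 3.3.

For balanced indices, $N_-$ and $N_+$ are the sums of the $p-m$ smallest and largest indices. Their difference equals the difference between the sums of the $m$ largest and $m$ smallest indices, so it is at most $m$. Hence

$$
N_-\le m\varrho\le N_+\le N_-+m.
$$

Statement 1 gives

$$
\underline\varepsilon(\varrho+1)\le1-\eta\le\overline\varepsilon(\max\{1,\lfloor\varrho\rfloor\}).
$$

Both bounds depend only on $\varrho$. Statement 3 follows from Lemma 3.3 and from the positivity and asymptotics of $\underline\varepsilon$. ∎

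**Remark 3.9 (Cost of the observer structure).** An unrestricted filter with $n$ states can contain $m$ scalar approximants of degree $\lfloor n/m\rfloor$. Its error in approximating $gE$ is then at most $(1+o(1))m/(\pi^2n)$. The loss (8) exceeds this value by the factor $p/(p-m)$. Along a sequence of balanced plants, $\eta\to1$ if and only if $\varrho\to\infty$. The condition $n/m\to\infty$ is not enough.

## 4. Gain design and residual evaluation

### 4.1. Construction of the gain

Given $P\in\mathcal P$ and a deadline $k$, set

$$
Q_L(\zeta)=P(k(1-\zeta))\,P(k)^{-1}T^{-1} \tag{9}
$$

and read $L-L_0$ from the coefficients in (2). By Steps 1 and 2 of the proof of Lemma 3.2, the asymptotic loss of these gains is at most $\inf_V\|gE-VP^{-1}G(1)\|_*^2$. The matrices constructed in Theorem 3.4 therefore yield gains attaining (8). These gains do not depend on $W$.

The simplest choice is $P=(s+1.256)I$, which gives

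$$
L=L_0-\frac k{k+1.256}\,C_\nu^\top T^{-1}. \tag{10}
$$

Its residual is an EWMA of the deadbeat residual $r_{L_0}$. Its efficiency exceeds $0.814$ for all sufficiently large $k$.

### 4.2. Residual evaluation

The detector in [1] compares $r_L(k)^\top\Sigma(L)^{-1}r_L(k)$ with the chi-square threshold for a per-sample false alarm rate $\xi$. Fix a required detection probability in $(0,1)$.

Let $k_{\rm obs}(\xi)$ be the first instant at which some stabilizing gain achieves this probability against every BIA with $\bar a^\top\Gamma\bar a\ge1$. Define $k_{\rm rec}(\xi)$ in the same way for arbitrary level-$\xi$ tests on the whole record.

**Corollary 4.1 (Optimal value and detection deadline).** *Under Assumption 2.1, for every $W\succeq0$ with $\Gamma\ne0$,*

$$
\eta J_\infty(L_{\rm kal})\le\liminf_{k\to\infty}\frac{J_k^*}k\le\limsup_{k\to\infty}\frac{J_k^*}k\le J_\infty(L_{\rm kal}),
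\qquad
\limsup_{\xi\to0}\frac{k_{\rm obs}(\xi)}{k_{\rm rec}(\xi)}\le\frac1\eta .
$$

*If $\Gamma$ is proportional to $\Psi_\infty$, which always holds for $m=1$, then $J_k^*/k\to\eta J_\infty(L_{\rm kal})$ and $k_{\rm obs}/k_{\rm rec}\to1/\eta$.*

*Proof.* The statements about $J_k^*$ follow from (1), the definition of $\eta_k$, and $\Psi_{\rm rec}(k)/k\to\Psi_\infty\succ0$.

A chi-square test with fixed degrees of freedom has threshold $(2+o(1))\log(1/\xi)$. Its power increases with its noncentrality, which is twice the KLD. It therefore reaches the required power at a KLD of $(1+o(1))\log(1/\xi)$. The same holds for the Neyman–Pearson test against one known Gaussian mean.

The Neyman–Pearson test bounds the power of every test on the record. Conversely, the chi-square test based on $\sum_{j=0}^k\mu(j)^\top e(j)$ retains the full KLD for every $\bar a$. Hence $k_{\rm rec}\sim\log(1/\xi)/J_\infty(L_{\rm kal})$. Applying the same threshold to $J_k^*$ gives the claims about $k_{\rm obs}$. ∎

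## 5. Examples

### 5.1. Thermal system

The six-room system of [1] has $n=6$, $p=5$, and a state matrix of spectral radius $0.9$. The kernel of $C$ is spanned by $v=(1,-1,-1,1,-1,1)^\top$, and the first entry of $CAv$ is $0.1$. The indices are therefore $(2,1,1,1,1)$. The measurement noise is nondegenerate and independent of the process noise, so Assumption 2.1 holds.

With three attacked sensors, as in [1], the explicit gain (10) attains more than $81.4\%$ of the global optimum $J_k^*$ for all sufficiently large $k$. With at most two attacked sensors, $N_-/m\ge1$ and $\eta>0.912$. With all five attacked, $\eta\le0.952$.

### 5.2. A secure sensor that carries no information

Take a single-sensor plant of order $\nu$ satisfying Assumption 2.1. Then $\eta\le0.952$, regardless of $\nu$.

Append an independent, decoupled copy whose sensor is secure, and use one observer for both plants. The available evidence $\Psi_{\rm rec}(k)$ is unchanged. However, now $\varrho=\nu$, so

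$$
\eta=1-\frac{1+o(1)}{\pi^2\nu}\qquad\text{as }\nu\to\infty .
$$

The second sensor reveals nothing about the attack. It helps because its residual channel lets the observer place zeros.

## 6. Conclusions

This paper compared the best single residual sample with the whole record for the detection of BIAs. For generic plants satisfying Assumption 2.1, the long-horizon loss is asymptotically $1/(\pi^2\varrho)$, where $\varrho$ is the secure sensors' share of the state dimension per attacked sensor. Without a secure sensor, at least $4.8\%$ of the evidence is lost in the worst direction.

All results take $k\to\infty$ for a fixed plant, and we give no convergence rate in $k$. The exact efficiency for small $\varrho$ is not determined here, and the general bounds need not match for strongly unbalanced indices.

## Appendix A. Technical Proofs

*Proof of Lemma 3.2.*

*Step 1: a projection formula.* Put $F=Q_L^{-1}G$ and $Y_k(\zeta)=\sum_{j=0}^k\mu(k-j)^\top\zeta^j$. Since $r_L=Fe$,

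$$
\Sigma(L)=\langle F,F\rangle,\qquad\Phi(k,L)D_a=\langle F,Y_k\rangle,\qquad2\Psi_{\rm rec}(k)=\langle Y_k,Y_k\rangle .
$$

Completing the square gives

$$
\langle Y_k-VF,Y_k-VF\rangle\succeq2\Psi_{\rm rec}(k)-2\Psi(k,L),
$$

with equality at $V=\langle Y_k,F\rangle\Sigma(L)^{-1}$. Consequently,

$$
1-\sigma_{\min}(\Psi(k,L),\Psi_{\rm rec}(k))=\min_V\|(2\Psi_{\rm rec}(k))^{-1/2}Y_k-VF\|_*^2 .
$$

Let $b_k=k^{-1/2}\sum_{j=0}^{k-1}\zeta^j$. Since $\mu(j)$ converges exponentially, $\|(2\Psi_{\rm rec}(k))^{-1/2}Y_k-b_kE\|_*\to0$. Every $Q\in\mathcal Q$ is some $Q_L$ times a constant invertible matrix on the right, and $V$ absorbs this factor. Hence

$$
\sqrt{1-\eta_k}=\inf_{Q\in\mathcal Q,\,V}\|b_kE-VQ^{-1}G\|_*+o(1). \tag{11}
$$

Denote the infimum in (3) by $\ell_\infty$.

*Step 2: the upper bound.* Given $P\in\mathcal P$ and $V$, use $Q(\zeta)=P(k(1-\zeta))$ and $\sqrt kV$ in (11). We have $Q\in\mathcal Q$ because $\operatorname{Re}(1-\zeta)\ge0$ on the closed disc.

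With $\zeta=e^{-\mathrm i\alpha/k}$, the Gram matrix of the error is $\frac1{2\pi}\int_{-\pi k}^{\pi k}X_kX_k^*\,d\alpha$, where

$$
X_k=\frac{1-\zeta^k}{k(1-\zeta)}E-VP(k(1-\zeta))^{-1}G(\zeta).
$$

Pointwise, $X_k\to(gE-VP^{-1}G(1))(\mathrm i\alpha)$. On the interval of integration, $|k(1-\zeta)|\ge2|\alpha|/\pi$, so $X_k$ is bounded by $c/(1+|\alpha|)$ uniformly in $k$. Dominated convergence gives $\limsup(1-\eta_k)\le\ell_\infty$.

*Step 3: the lower bound.* Along a subsequence, choose $Q_k,V_k$ in (11) whose squared errors tend to $\ell_0=\liminf(1-\eta_k)$. Define

$$
\zeta_k(s)=\frac{2k-s}{2k+s},\qquad\Lambda(x)=\operatorname{diag}(x^{\nu_i}),\qquad P_k(s)=\Lambda\Big(1+\frac s{2k}\Big)Q_k(\zeta_k(s)).
$$

Then $P_k\in\mathcal P$, since every $\nu_i\ge1$. Put $Z_k=k^{-1/2}V_kP_k^{-1}$.

The Cayley map $X\mapsto k^{-1/2}(1+\frac s{2k})^{-1}X(\zeta_k(s))$ preserves Gram matrices. It sends the error to

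$$
\Delta_k(s)=\frac{1-\zeta_k(s)^k}sE-Z_k(s)\frac{\Lambda(1+\frac s{2k})}{1+\frac s{2k}}G(\zeta_k(s)).
$$

A further subsequence converges weakly in $\mathcal H_2$, and hence locally uniformly on $\operatorname{Re}s>0$, to some $\Delta$ with $\|\Delta\|_*^2\le\ell_0$. It follows that

$$
Z_k\to Z=(gE-\Delta)G(1)^{-1}\in\mathcal H_2
$$

locally uniformly. Each entry of $Z_k$ is a ratio of polynomials of degree at most $n$. Normalizing their coefficients and passing to a subsequence shows that $Z$ is rational.

It remains to approximate $Z$ in norm. For $0<\delta<1$, the map $\phi_\delta(s)=(s+\delta)/(1+\delta s)$ sends the closed right half-plane, including infinity, onto a compact disc in the open right half-plane. Therefore

$$
P_{k,\delta}(s)=\Lambda(1+\delta s)P_k(\phi_\delta(s))\in\mathcal P,
$$

and, as $k\to\infty$,

$$
k^{-1/2}V_kP_{k,\delta}^{-1}\to Z(\phi_\delta(s))\Lambda(1+\delta s)^{-1}\quad\text{in }\mathcal H_2 .
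$$

This limit is bounded by $c/|1+s|$ uniformly in $\delta$, because $|1+\phi_\delta(s)|\,|1+\delta s|=(1+\delta)|1+s|$. By dominated convergence, it tends to $Z$ in $\mathcal H_2$ as $\delta\to0$. Thus $\ell_\infty\le\|\Delta\|_*^2\le\ell_0$. ∎

*Proof of Lemma 3.3.* The projection of $g$ onto $1/(s+x)$ has squared norm $2(1-e^{-x})^2/x$. This exceeds $0.814$ at $x=1.256$.

Its projection onto the two orthogonal functions $s/(s^2+2xs+2x^2)$ and $1/(s^2+2xs+2x^2)$ has squared norm

$$
\frac2x\Big(2e^{-2x}\sin^2x+\big(1-e^{-x}(\cos x+\sin x)\big)^2\Big).
$$

This exceeds $0.912$ at $x=7/4$.

For the asymptotic claim, monotonicity allows us to take $d=2M+1$. Fix $\tau>1$ and $\gamma\in(1/\tau,1)$, and define $\sigma$ by $e^{2\sigma}=d^\gamma$. Measure time from the end of the averaging window, so that the target is $\mathbf 1_{[-1,0]}$ on $t\ge-1$.

Let $f$ be the $\tau$-periodic function equal to $e^{\sigma t}$ on $(-\tau,0]$. Its Fourier coefficients are

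$$
c_j=\frac{1-e^{-\sigma\tau}}{\sigma\tau-2\pi\mathrm ij}.
$$

Let $f_M$ be its Fourier sum over $|j|\le M$. Then $e^{-\sigma t}f_M(t)$ is the impulse response of a real stable system of degree at most $d$.

The function $e^{-\sigma t}f(t)$ equals one on $[-1,0]$, and equals $e^{-l\sigma\tau}$ on $((l-1)\tau,l\tau]$ for $l\ge1$. Its squared distance from the target is therefore $O(d^{-\gamma\tau})=o(1/d)$.

By Parseval's identity, the energy of $f-f_M$ over one period is at most

$$
\frac\tau{2\pi^2}\sum_{j>M}j^{-2}\le\frac\tau{\pi^2d}.
$$

Also $|c_j-c_{j+1}|\le1/(2\pi j(j+1))$ for $j\ge1$. Away from the jumps, summation by parts gives

$$
|f(t)-f_M(t)|\le\frac1{\pi(M+1)|\sin(\pi t/\tau)|}.
$$

Split $\int_{-1}^\infty e^{-2\sigma t}|f-f_M|^2dt$ at $t=-\sigma^{-2}$. By the pointwise bound, the first part is $O(d^{\gamma-2}\sigma^4)=o(1/d)$. Summing over periods, the second part is at most

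$$
\frac{e^{2/\sigma}}{1-e^{-2\sigma\tau}}\cdot\frac\tau{\pi^2d}=\frac{\tau+o(1)}{\pi^2d}.
$$

The triangle inequality gives $\limsup\pi^2d\,\overline\varepsilon(d)\le\tau$. Letting $\tau\downarrow1$ proves the claim. ∎

## References

[1] J. Dong, A. M. H. Teixeira, Stealthy bias injection attack detection based on Kullback-Leibler divergence in noisy linear systems, arXiv:2601.14984 (2026).

[2] F. E. Tosun, A. M. H. Teixeira, J. Dong, A. Ahlén, S. Dey, Kullback–Leibler divergence-based filter design against bias injection attacks, European Journal of Control (2025).

[3] J. Zhou, Y. Zhu, On the optimality of Kalman filter for fault detection, arXiv:2301.11573 (2023).

[4] A. Penacho Riveiros, M. Barreau, N. Bastianello, Detectability analysis in linear Gaussian systems using finite memory detectors, arXiv:2612.03600 (2026).

[5] A. S. Willsky, H. L. Jones, A generalized likelihood ratio approach to the detection and estimation of jumps in linear systems, IEEE Transactions on Automatic Control 21 (1976) 108–112.

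[6] M. S. Srivastava, Y. Wu, Comparison of EWMA, CUSUM and Shiryayev–Roberts procedures for detecting a shift in the mean, Annals of Statistics 21 (1993) 645–670.

[7] D. W. Apley, C. Chin, An optimal filter design approach to statistical process control, Journal of Quality Technology 39 (2007) 93–117.

[8] K. Glover, J. Lam, J. R. Partington, Rational approximation of a class of infinite-dimensional systems: the $L_2$ case, in: Progress in Approximation Theory, Academic Press, 1991.

[9] L. Baratchart, S. Chevillard, T. Qian, Minimax principle and lower bounds in $H^2$-rational approximation, arXiv:1501.01161 (2015).

[10] A. François, A. Orvieto, F. Bach, An uncertainty principle for linear recurrent neural networks, arXiv:2502.09287 (2025).

[11] T. Kailath, Linear Systems, Prentice-Hall, 1980.
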